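# A Short Proof of the Tracking Theorem for Distributed MAP Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The D-MAP algorithm of Jakubiec and Ribeiro estimates a time-varying signal over a sensor network with one dual gradient step per observation. Their main theorem states that the multipliers keep returning to a neighborhood of the optimal ones, in mean and almost surely. It assumes a connected network, a smooth and strongly concave log-likelihood, a suitable initialization and step size, and a bound on the conditional mean change of the gradient at the optimum. This paper gives a short proof under the same hypotheses. The contraction of the error is read from a matrix identity, with no analysis of the dual function. The almost sure claim follows by restricting the mean bound to an event, with no martingale theory. The argument also gives a smaller constant and bounds the limit superior of the mean error.**

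***Index Terms*—Distributed estimation, dual gradient descent, time-varying optimization.**

## I. Introduction

A network of sensors observes a random signal that changes over time, and each sensor wants to approximate the centralized maximum a posteriori (MAP) estimate while talking only to its neighbors. For static signals this can be done by attaching Lagrange multipliers to the agreement constraints and descending in the dual domain [2]. The distributed (D-) MAP algorithm of Jakubiec and Ribeiro [1] takes one such step per sample, so its multipliers pursue a moving target. Theorem 1 of [1] bounds their distance to that target in mean and almost surely. Our purpose is to simplify its proof.

The original argument [1, (47)–(87)] has a deterministic and a probabilistic part. The first uses a formula for the dual Hessian to show that the dual function is smooth and, on a subspace, strongly convex. It then estimates the decrease of the dual function and converts that estimate into one on distances. The second part proves the mean bound by contradiction. It obtains the almost sure bound by constructing a stopped process and applying the supermartingale convergence theorem.

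Later work shortens the deterministic part. The closest results are due to Simonetto [3, Sec. 8.1], [4, Thms. 1 and 2], who obtains the contraction factor found below, for a wider range of step sizes. The route in [3] uses convex conjugates to transfer smoothness and strong convexity to the dual function, and then invokes the contraction theorem for gradient maps. A geometric series gives the tracking bound, which Madden, Becker, and Dall'Anese [5] show to be tight for online gradient descent. These results assume a deterministic bound on the motion of the optimum, so they do not contain the almost sure claim of [1]. The simplest complete proof we know from the literature combines them with the supermartingale argument of [1].

This paper dispenses with the three main tools of that combined proof: regularity of the dual function, the contraction theorem for gradient maps, and supermartingale convergence. In place of the first two, we subtract two stationarity conditions and find that each step multiplies the error by a symmetric matrix whose eigenvalues can be bounded directly. In place of the third, we apply the mean bound on the event that the error has so far remained large.

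The individual devices are classical. Writing a gradient difference through an averaged Hessian is standard for gradient methods [6], and Qu and Li [7, Lemma 1] use it for continuous time primal-dual dynamics. For quadratic objectives our matrix is the iteration matrix of Uzawa's method [8]. The last step is an elementary substitute for a familiar use of Lévy's zero-one law [9]. The splitting of the error into contraction and drift, and the estimate of the drift, follow [1]. Our contribution is to combine these into a complete proof that invokes none of the cited results.

Section II describes the model and the algorithm. Section III states the theorem, which is proved in Section III-A. Section IV shows that the constant cannot be lowered using assumptions (A1)–(A5) alone, and Section V concludes. The Appendix checks that the initial error has finite mean, a point that [1] leaves implicit.

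## II. Problem Formulation

The signal $\mathbf s^n\in\mathbb R^J$, sampled with period $T_s$, is a Markov process with transition density $\mathrm P(\mathbf s^n|\mathbf s^{n-1})$. There are $K\ge2$ sensors, and sensor $k$ observes $\mathbf x_k^n$ with density or mass function $\mathrm P(\mathbf x_k^n|\mathbf s^n)$. Given the signal, the observations are independent across sensors and times. We write $\mathcal F_t$ for the $\sigma$-field generated by the observations up to time $t$.

Each sensor keeps its own copy $\mathbf s_k$ of the last $W$ signal values, and $\mathbf s$ stacks these copies. The log-likelihood at time $t\ge0$ is

$$
f_0(\mathbf s,t)=\sum_{k=1}^K\Bigg[\sum_{n=t-W+1}^{t}\ln \mathrm P(\mathbf x_k^n|\mathbf s_k^n)+\frac1K\sum_{n=t-W+2}^{t}\ln \mathrm P(\mathbf s_k^n|\mathbf s_k^{n-1})\Bigg]. \tag{1}
$$

As in [1, Remark 1], the transition into the first slot of the window is omitted. Let $\mathbf C$ be the edge incidence matrix of the network, with each entry multiplied by an identity block. Then $\mathbf C\mathbf s=\mathbf 0$ says that neighbors agree. In a connected network, every block of

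$$
\mathbf s^*(t)=\arg\max_{\mathbf s:\ \mathbf C\mathbf s=\mathbf 0} f_0(\mathbf s,t) \tag{2}
$$

is the centralized MAP estimate.

Given a step size $\epsilon>0$ and an initial multiplier $\boldsymbol\lambda(0)$, D-MAP alternates the primal and dual iterations [1, (12)–(14)]

$$
\mathbf s(t)=\arg\max_{\mathbf s}\ f_0(\mathbf s,t)+\boldsymbol\lambda(t)^T\mathbf C\mathbf s, \tag{3}
$$

$$
\boldsymbol\lambda(t+1)=\boldsymbol\lambda(t)-\epsilon\,\mathbf C\mathbf s(t). \tag{4}
$$

Both require communication between neighbors only.

## III. Convergence Properties

We work under the five assumptions of [1].

**(A1)** The network is connected. The smallest and largest nonzero singular values of $\mathbf C$ are denoted by $\gamma$ and $\Gamma$, so that

$$
\gamma\|\mathbf v\|\le\|\mathbf C^T\mathbf v\|\le\Gamma\|\mathbf v\|\qquad\text{for all }\mathbf v\in\mathrm{Im}(\mathbf C). \tag{5}
$$

**(A2)** For some $m>0$, the Hessians satisfy $-\nabla^2f_0(\mathbf s,t)\preceq(1/m)\mathbf I$ for all $\mathbf s$ and $t$.

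**(A3)** For some $M>0$, the Hessians satisfy $-\nabla^2f_0(\mathbf s,t)\succeq(1/M)\mathbf I$ for all $\mathbf s$ and $t$.

**(A4)** The initial multiplier $\boldsymbol\lambda(0)$ is a fixed vector in $\mathrm{Im}(\mathbf C)$.

**(A5)** There is a constant $\delta(T_s)$ such that, for all $t$,

$$
\mathbb E\Big[\big\|\nabla f_0(\mathbf s^*(t+1),t+1)-\nabla f_0(\mathbf s^*(t),t)\big\|\ \Big|\ \mathcal F_t\Big]\le\delta(T_s). \tag{6}
$$

*Remark 1:* We have corrected three slips of notation in [1], in each case to the form its proof uses. The Hessian bounds are printed there for $f_0$, which is concave, and are meant for $-f_0$; see [1, (50)]. The subspace of multipliers is printed as $\mathrm{Im}(\mathbf C^T)$, and is meant to be the one containing the vectors $\mathbf C\mathbf s$; see [1, (14)]. Finally, (6) is printed with a limit in $T_s$ on its left side, and is applied at fixed $T_s$; see [1, (69)]. The further requirement in [1] that $\delta(T_s)\to0$ as $T_s\to0$ is not needed for the theorem.

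By (A3), the maximizers in (2) and (3) exist and are unique. The gradient at $\mathbf s^*(t)$ is orthogonal to the null space of $\mathbf C$, so it lies in $\mathrm{Im}(\mathbf C^T)$. Since $\mathbf C^T$ maps $\mathrm{Im}(\mathbf C)$ bijectively onto that subspace, exactly one $\boldsymbol\lambda_0^*(t)\in\mathrm{Im}(\mathbf C)$ satisfies

$$
\nabla f_0(\mathbf s^*(t),t)+\mathbf C^T\boldsymbol\lambda_0^*(t)=\mathbf 0. \tag{7}
$$

This is the optimal multiplier selected in [1, (36)–(38)]. The tracking error

$$
d(t):=\|\boldsymbol\lambda(t)-\boldsymbol\lambda_0^*(t)\|
$$

is finite and $\mathcal F_t$-measurable.

**Theorem 1:** *Consider the model of Section II and the iteration (3)–(4). If (A1)–(A5) hold and $0<\epsilon\le1/(M\Gamma^2)$, then*

$$
\limsup_{t\to\infty}\ \mathbb E[d(t)]\le B:=\frac{\delta(T_s)}{\epsilon m\gamma^3}, \tag{8}
$$

*and*

$$
\liminf_{t\to\infty}\ d(t)\le B\qquad\text{a.s.} \tag{9}
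$$

*Proof:* See Section III-A. ∎

Theorem 1 of [1] has a limit inferior in both claims and the larger constant $(1+\epsilon m\gamma^2)B$, so it follows from (8) and (9). The bound on the estimates in [1, Thm. 2] is a by-product of the same proof.

**Corollary 1:** *Under the hypotheses of Theorem 1, $\|\mathbf s(t)-\mathbf s^*(t)\|\le M\Gamma\,d(t)$ for all $t$.*

*Proof:* Multiply (11) below by $\mathbf H^{-1}$, whose norm is at most $M$, and use (5). ∎

### A. Proof of Theorem 1

*Contraction.* Fix $t$ and put $\mathbf e=\boldsymbol\lambda(t)-\boldsymbol\lambda_0^*(t)$. By (A4) and (4), $\mathbf e\in\mathrm{Im}(\mathbf C)$. Define the averaged Hessian

$$
\mathbf H=-\int_0^1\nabla^2f_0\big(\mathbf s^*(t)+\theta(\mathbf s(t)-\mathbf s^*(t)),\,t\big)\,d\theta. \tag{10}
$$

This matrix is symmetric, and $m\mathbf I\preceq\mathbf H^{-1}\preceq M\mathbf I$ by (A2) and (A3). The maximizer in (3) satisfies $\nabla f_0(\mathbf s(t),t)+\mathbf C^T\boldsymbol\lambda(t)=\mathbf 0$. Subtracting (7) and using the fundamental theorem of calculus gives

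$$
\mathbf C^T\mathbf e=\nabla f_0(\mathbf s^*(t),t)-\nabla f_0(\mathbf s(t),t)=\mathbf H\big(\mathbf s(t)-\mathbf s^*(t)\big). \tag{11}
$$

Since $\mathbf C\mathbf s^*(t)=\mathbf 0$, the update (4) becomes

$$
\boldsymbol\lambda(t+1)-\boldsymbol\lambda_0^*(t)=\big(\mathbf I-\epsilon\,\mathbf C\mathbf H^{-1}\mathbf C^T\big)\mathbf e. \tag{12}
$$

The symmetric matrix $\mathbf C\mathbf H^{-1}\mathbf C^T$ maps $\mathrm{Im}(\mathbf C)$ into itself. For unit vectors $\mathbf v$ in that subspace, (5) places its quadratic form $(\mathbf C^T\mathbf v)^T\mathbf H^{-1}(\mathbf C^T\mathbf v)$ in $[m\gamma^2,M\Gamma^2]$. As $\epsilon M\Gamma^2\le1$, the eigenvalues on $\mathrm{Im}(\mathbf C)$ of the matrix in (12) lie in $[0,\rho]$, where $\rho:=1-\epsilon m\gamma^2<1$. Hence

$$
\|\boldsymbol\lambda(t+1)-\boldsymbol\lambda_0^*(t)\|\le\rho\,d(t). \tag{13}
$$

*Mean bound.* By (7), the norm inside (6) equals $\|\mathbf C^T(\boldsymbol\lambda_0^*(t+1)-\boldsymbol\lambda_0^*(t))\|$. By (5), this is at least $\gamma\|\boldsymbol\lambda_0^*(t+1)-\boldsymbol\lambda_0^*(t)\|$. The triangle inequality and (13) therefore give

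$$
\mathbb E[d(t+1)\,|\,\mathcal F_t]\le\rho\,d(t)+\delta(T_s)/\gamma=\rho\,d(t)+(1-\rho)B. \tag{14}
$$

Iterating with the tower property and summing the geometric series yields

$$
\mathbb E[d(t)\,|\,\mathcal F_n]\le\rho^{\,t-n}d(n)+B\qquad\text{for all }t>n\ge0. \tag{15}
$$

Take $n=0$ and then expectations. Since $\mathbb E[d(0)]$ is finite (see the Appendix), (8) follows.

*Almost sure bound.* Fix a time $t_0$ and a rational $b>B$. For $n\ge t_0$, let $A_n\in\mathcal F_n$ be the event that $d(t_0),\dots,d(n)$ are all at least $b$. These events decrease to $A=\bigcap_nA_n$. For $t>n$ we have $b\,\mathbb I_A\le d(t)\,\mathbb I_{A_n}$, so (15) gives

$$
b\,\Pr(A\,|\,\mathcal F_n)\le\big(\rho^{\,t-n}d(n)+B\big)\,\mathbb I_{A_n}. \tag{16}
$$

Let $t\to\infty$ and then take expectations to get $b\Pr(A)\le B\Pr(A_n)$. Letting $n\to\infty$ gives $b\Pr(A)\le B\Pr(A)$, and thus $\Pr(A)=0$. The event $\{\liminf_t d(t)>B\}$ is the union of these null events over the countably many pairs $(t_0,b)$. This proves (9). ∎

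*Remark 2:* The statistical model enters only through the finiteness of $\mathbb E[d(0)]$. For arbitrary $\mathcal F_t$-measurable objectives $f_0(\cdot,t)$ satisfying (A1)–(A5), with the same step sizes, (9) and (15) still hold, and (8) holds whenever $\mathbb E[d(0)]<\infty$.

No proof of the mean claim can avoid this condition. For the step sizes $\epsilon<1/(M\Gamma^2)$ of [1], the smallest eigenvalue in (12) gives

$$
(1-\epsilon M\Gamma^2)\,\mathbb E[d(t)]\le\mathbb E[d(t+1)]+\delta(T_s)/\gamma .
$$

A mean error that starts infinite therefore stays infinite.

*Remark 3:* Lemma 2 of [1] asserts (13) with the factor $1/(1+\epsilon m\gamma^2)$. The inequalities [1, (62) and (64)] from which it is deduced give that factor only for squared distances. The lemma is nevertheless true as stated, by (13), because $\rho\le1/(1+\epsilon m\gamma^2)$.

## IV. A Worst Case Example

In the general setting of Remark 2, the constant $B$ is attained on every connected network. To see this we adapt the translating quadratic of [5, Sec. 3.2]. Write $\delta=\delta(T_s)$, and choose unit vectors $\mathbf u$ and $\mathbf v$ with $\mathbf C\mathbf v=\gamma\mathbf u$ and $\mathbf C^T\mathbf u=\gamma\mathbf v$. Take $\boldsymbol\lambda(0)=\mathbf 0$ and

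$$
f_0(\mathbf s,t)=-\frac1{2m}\,\|\mathbf s-tm\delta\,\mathbf v\|^2. \tag{17}
$$

Since $\mathbf v$ is orthogonal to the null space of $\mathbf C$, we have $\mathbf s^*(t)=\mathbf 0$, and the gradient there is $t\delta\mathbf v$. Thus (A1)–(A5) hold for any $M\ge m$, and $\boldsymbol\lambda_0^*(t)=-(t\delta/\gamma)\mathbf u$.

Here $\mathbf H^{-1}=m\mathbf I$. By (12), the error $\mathbf e(t)=\boldsymbol\lambda(t)-\boldsymbol\lambda_0^*(t)$ obeys

$$
\mathbf e(t+1)=(\mathbf I-\epsilon m\,\mathbf C\mathbf C^T)\,\mathbf e(t)+(\delta/\gamma)\,\mathbf u,\qquad\mathbf e(0)=\mathbf 0. \tag{18}
$$

The solution is $\mathbf e(t)=(1-\rho^t)B\,\mathbf u$ for $t\ge1$, so $d(t)\to B$.

## V. Conclusion

Under the hypotheses of [1], the tracking theorem for D-MAP follows from the identity (12) and the conditional mean bound (15) that it implies. Averaging (15) proves the mean claim, and restricting it to the event that the error has stayed large proves the almost sure claim. The resulting radius $\delta(T_s)/(\epsilon m\gamma^3)$ is the smallest that (A1)–(A5) alone can guarantee for step sizes $\epsilon\le1/(M\Gamma^2)$.

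## Appendix: Finite Mean of the Initial Error

We show that $\mathbb E[d(0)]<\infty$ for the model of Section II under (A1)–(A4). Write $f=f_0(\cdot,0)$. Let $\mathbf z$ consist of $K$ copies of the true signal values $\mathbf s^n$ in the window at time $0$, and put $\mathbf g=\nabla f(\mathbf z)$.

For a deterministic vector $\mathbf h$, (1) gives $e^{f(\mathbf z+\mathbf h)-f(\mathbf z)}=U\prod_kV_k^{1/K}$, where

$$
U=\prod_{k,n}\frac{\mathrm P(\mathbf x_k^n|\mathbf s^n+\mathbf h_k^n)}{\mathrm P(\mathbf x_k^n|\mathbf s^n)},\qquad
V_k=\prod_n\frac{\mathrm P(\mathbf s^n+\mathbf h_k^n\,|\,\mathbf s^{n-1}+\mathbf h_k^{n-1})}{\mathrm P(\mathbf s^n|\mathbf s^{n-1})}, \tag{19}
$$

with the index ranges of (1). Each numerator has total mass one. Integrating out the observations therefore gives $\mathbb E[U|\mathbf z]\le1$, and integrating out the signal values, latest first, gives $\mathbb E[V_k]\le1$. The geometric mean of the $V_k$ is at most their arithmetic mean, so $\mathbb E[e^{f(\mathbf z+\mathbf h)-f(\mathbf z)}]\le1$.

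By (A2), the exponent is at least $\mathbf h^T\mathbf g-\|\mathbf h\|^2/(2m)$. Hence $\mathbb E[e^{\mathbf h^T\mathbf g}]<\infty$ for every $\mathbf h$. Taking for $\mathbf h$ the coordinate vectors and their negatives shows that $\mathbb E\|\mathbf g\|<\infty$.

Now let $r=\|\mathbf s^*(0)-\mathbf z\|$. Since $\mathbf z$ is feasible in (2), (A3) gives

$$
0\le f(\mathbf s^*(0))-f(\mathbf z)\le\|\mathbf g\|\,r-r^2/(2M),
$$

so $r\le2M\|\mathbf g\|$. Finally, (5), (7), and the Hessian bounds give

$$
\gamma\|\boldsymbol\lambda_0^*(0)\|\le\|\nabla f(\mathbf s^*(0))\|\le\|\mathbf g\|+r/m\le(1+2M/m)\|\mathbf g\|. \tag{20}
$$

As $\boldsymbol\lambda(0)$ is fixed, $d(0)$ has finite mean. ∎
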